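# One Transmission per Agent Suffices for Distributed Submodular Coordination over Two-Way Links, but Not over One-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times an agent must transmit in distributed submodular coordination, when each message carries only the sender's own action and travels one hop. Sequential algorithms transmit once per agent but take as many steps as there are agents. Learning algorithms act in parallel but transmit in every round. We show that the need for repeated transmissions depends on whether the links are two-way. Let the objective be fixed, monotone and submodular with curvature $\kappa_f$, and let each agent have at most $m$ actions. On any fixed network with two-way links, our algorithm has each agent evaluate its actions once and transmit once. It ends after $O(\epsilon^{-2}\log(m/\epsilon))$ synchronous slots, for any number of agents. Its expected approximation ratio is at least $(1-\epsilon)/(1+\kappa_f\alpha^\star)$, where $\alpha^\star$ is the network's fractional independence number. With one transmission per agent, $\Omega(\log m)$ slots are necessary for a constant ratio. With one-way links, one transmission is not enough. For coverage objectives on networks that join each pair of agents by a single one-way link, the best worst-case ratio with $k$ transmissions per agent is $\Theta(\min\{1,k/\log m\})$. The impossibility holds for every adaptive and randomized schedule. The matching algorithm applies to all directed networks and all monotone submodular objectives.

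## I. Introduction

Teams of cameras and robots that monitor an area must choose actions whose observations overlap little. Three constraints shape how they can coordinate:

*(a) Costly transmissions:* Each message uses energy and shared airtime.

*(b) Limited time:* A large team cannot wait for its members to decide one by one.

*(c) Local information:* An agent hears only its in-neighbors, and a link may work in one direction only.

The coordination problem is

$$\max_{a_i\in\mathcal V_i,\ \forall i\in\mathcal N}\ f\big(\{a_i\}_{i\in\mathcal N}\big),\tag{1}$$

where $\mathcal N$ is a set of $n$ agents, $\mathcal V_i$ is agent $i$'s set of at most $m$ actions, and $f$ is monotone and submodular.

One family of algorithms addresses (a). In Sequential Greedy [2], each agent announces one action, and the team obtains the ratio $1/(1+\kappa_f)$ [3] after $n$ steps. Versions with limited information have guarantees set by an acyclic information graph [4], [5]. Compressing the greedy algorithm into $T$ parallel steps with a fixed schedule gives a ratio of order $T/n$ [6]. Random schedules lose an additive term that grows with the pairwise redundancy among the agents [7]. The algorithm in [8] parallelizes partially, but needs $\Theta(n)$ steps in the worst case.

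A second family addresses (b). In Anaconda, by Xu and Tzoumas [1], all agents act at once, exchange their actions, and learn from the resulting marginal gains. Its convergence bound is quadratic in $n$, and the agents transmit in every round. Related learning algorithms also rely on feedback in every round [9], [10]. Low-adaptivity algorithms solve (1) in polylogarithmically many rounds [12]–[14], but they use a central coordinator that evaluates many tentative solutions.

Xu and Tzoumas observed that Anaconda can outperform sequential algorithms, and conjectured that richer mixing of information is the reason. Their topological bound, however, is computed from the network's best acyclic subgraph [1, Theorem 2], so it cannot reveal any benefit from feedback. We ask the worst-case form of their question: *what does an agent gain by transmitting more than once?*

**Contributions.** We answer this question for a fixed objective and a fixed network, with one-hop messages that contain only the sender's action.

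*a) One transmission suffices over two-way links.* Our algorithm ONCE has each agent pick a random slot, evaluate its actions in that slot, and announce a random near-best action. Up to a factor $1-\epsilon$, it attains in expectation the topological guarantee that Anaconda attains asymptotically (Theorem 1). On the complete network, it matches Sequential Greedy's ratio up to the same factor, with the same numbers of transmissions and marginal-gain evaluations. It takes $O(\epsilon^{-2}\log(m/\epsilon))$ slots instead of $n$, and the dependence on $m$ is optimal (Theorems 3 and 4).

*b) Feedback is necessary over one-way links.* Consider coverage objectives on tournaments, which have one directed link between every two agents. There, Anaconda attains $1/2$ asymptotically. On almost every tournament of a suitable size, every algorithm with $k$ transmissions per agent has ratio $O(k/\log m)$ (Theorem 5). Taking $k=1$ covers every ordering and every decision rule of a sequential algorithm without relays.

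*c) The trade-off is tight.* Our algorithm REPEAT attains $\Omega(\min\{1,k/\log m\}/\beta)$ on every directed network, where $\beta$ is the worst-case value of the overlap ratio in [1] (Theorem 2). Hence, for coverage on tournaments, $\Theta(\log m)$ transmissions per agent are necessary and sufficient for a constant ratio.

**Comparison with the closest work.** Random slots are due to Corah and Michael [7], whose agents choose greedily. Sampling among near-best elements is common in low-adaptivity algorithms [11]–[14], where a coordinator controls the threshold. Here each agent draws its own threshold, and Lemma 2 bounds the cost of acting on outdated information at all reward scales at once. The clique-cover argument comes from [5], the exponential weights in REPEAT from [15], and the idea of a layered hard instance from [11]. To our knowledge, no earlier algorithm has a constant ratio for general monotone submodular objectives with one transmission per agent and $o(n)$ steps.

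## II. Distributed Coordination with Few Transmissions

We use the following notation:

- The action sets $\mathcal V_i$ are disjoint, $|\mathcal V_i|\le m$ with $m\ge2$, and $\mathcal V\triangleq\bigcup_i\mathcal V_i$.
- $[T]\triangleq\{1,\dots,T\}$ and $f(a\mid\mathcal S)\triangleq f(\mathcal S\cup\{a\})-f(\mathcal S)$.
- $\mathcal O=\{o_i\}_{i\in\mathcal N}$ is a fixed optimal solution of (1), and $\mathsf{OPT}\triangleq f(\mathcal O)>0$.

**Communication network.** The network $\mathcal G$ is a fixed directed graph on $\mathcal N$, and $\mathcal N_i$ is the set of agent $i$'s in-neighbors. It is *two-way* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$. Two agents are *linked* if at least one hears the other, and a *clique* is a set of pairwise linked agents.

The independence number $\alpha(\mathcal G)$ is the largest number of pairwise unlinked agents. The fractional independence number $\alpha^\star(\mathcal G)$ is, by linear programming duality, the least total weight on cliques that gives every agent weight at least one. As in [1], $\bar\alpha^\star(\mathcal G)$ is the minimum of $\alpha^\star$ over acyclic spanning subgraphs. For two-way networks, $\bar\alpha^\star=\alpha^\star$.

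**Definition 1 (Objective).** The function $f:2^{\mathcal V}\to\mathbb R$ satisfies $f(\emptyset)=0$ and is non-decreasing and submodular. Its *curvature* $\kappa_f\in[0,1]$ is the least number such that $f(a\mid\mathcal S)\ge(1-\kappa_f)f(a)$ whenever $a\notin\mathcal S$. It is a *coverage function* if each action covers a set of targets and $f(\mathcal S)$ is the measure of the targets that $\mathcal S$ covers.

We do not assume 2nd-order submodularity.

**Definition 2 (Overlap Ratio).** Let

$$\beta\triangleq\max\ \frac{\sum_{i\in\mathcal R}f\big(b_i\mid\{b_j\}_{j\in\mathcal R\cap\mathcal N_i}\big)}{f(\{b_i\}_{i\in\mathcal R})},\tag{2}$$

where the maximum is over all $\mathcal R\subseteq\mathcal N$ and $b_i\in\mathcal V_i$ for which the denominator is positive.

**Lemma 1 (Bounds on the Overlap Ratio).** *We have $1\le\beta\le\bar\alpha^\star(\mathcal G)$. If $f$ is a coverage function, then also $\beta\le\alpha(\mathcal G)$.*

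**Problem 1 (Coordination with $k$ Transmissions).** Solve (1) under the following rules.

1. Time consists of $T$ synchronous slots. In each slot, an agent may transmit one of its own actions, chosen from what it has learned before that slot's transmissions. Its out-neighbors receive the action within the slot.
2. Each agent transmits at most $k\ge1$ times.
3. An agent learns $f$ only by evaluating sets made of actions it has received and at most one action of its own.
4. After slot $T$, the agents select their final actions $\mathcal A=\{a_i\}_{i\in\mathcal N}$.

The *ratio* of an algorithm is $\mathbb E[f(\mathcal A)]/\mathsf{OPT}$.

Our algorithms evaluate a received action only while its sender holds it. They can therefore run under the bandit feedback of [1], with a listener trying its own actions in turn. Our impossibility results hold even if a *scheduler* that knows $\mathcal G$ and sees all evaluations chooses every transmission and final action.

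## III. Coordination Algorithms (ONCE and REPEAT)

### A. Near-Greedy Sampling

Agents that share a slot cannot hear one another before choosing, so greedy choices can collide. For example, on the complete network, let each agent choose among a private target of weight 1 and $m-1$ common targets with distinct weights in $(1,2)$. With $T<m$ slots, all greedy agents in a slot take the same common target. They obtain at most $2T$ under any schedule, whereas $\mathsf{OPT}\ge n$.

We replace the greedy choice as follows. Given $\delta\in(0,1/4]$ and a vector $u\ge0$ of marginal gains, let $p(u)$ be the distribution of this choice:

- With probability $\delta$, select an action uniformly.
- Otherwise, draw $U$ uniformly from $(0,1]$ and select uniformly from $\{a: u(a)\ge U^\delta\max_b u(b)\}$.

**Lemma 2 (Cost of Outdated Gains).** *Let $u_0\ge u_1\ge\dots\ge u_T\ge0$ coordinatewise, on at most $m$ actions. For every $w\ge0$,*

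$$\sum_{s=1}^T\langle p(u_{s-1}),u_s\rangle\ \ge\ \sum_{s=1}^T\min\{w,\max_a u_s(a)\}-w\Big(2\delta T+\frac{50}{\delta}\ln\frac m\delta\Big).\tag{3}$$

The rule does not know $w$, and the gains may exceed $w$ by any factor. We will take $w$ to be an agent's share of $\mathsf{OPT}$. The agents' errors then sum to a fraction of $\mathsf{OPT}$, whatever their number.

### B. Coordination with One Transmission

> **Algorithm 1: ONCE for agent $i$.** *Input:* $\epsilon\in(0,1]$ and $m$.
> 1. Set $\delta=\epsilon/4$ and $T=\lceil400\,\epsilon^{-2}\ln(4m/\epsilon)\rceil$.
> 2. Draw a slot $\sigma_i$ uniformly from $[T]$.
> 3. In slot $\sigma_i$, compute $u(a)=f\big(a\mid\{a_j:j\in\mathcal N_i,\ \sigma_j<\sigma_i\}\big)$ for all $a\in\mathcal V_i$.
> 4. Draw $a_i$ from $p(u)$, transmit it, and keep it as the final action.

The agents use independent randomness. They need no knowledge of $n$, of the topology, or of the range of $f$.

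### C. Coordination with $k$ Transmissions

Over one-way links, agents must revise their choices, so their gains no longer decrease with time. We use a learner for arbitrary nonnegative reward vectors $u_1,\dots,u_T$, where $T=\lceil400\ln m\rceil$.

Let $x_s$ be its distribution in slot $s$, and let $G_s\triangleq\sum_{r\le s}\langle x_r,u_r\rangle$. If $G_{s-1}=0$, then $x_s$ is uniform. Otherwise, $x_s$ is the distribution of this choice:

- With probability $1/2$, select an action uniformly.
- Otherwise, draw $U$ uniformly from $(0,1]$ and set $\Lambda=G_{s-1}/(TU^2)$. Select $a$ with probability proportional to $2^{|\{r<s\,:\,u_r(a)\ge\Lambda\}|}$.

**Lemma 3 (Learning an Unknown Scale).** *For every $\theta>0$, if some action has reward at least $\theta$ in at least $T/8$ slots, then $G_T\ge c_0\theta T$, where $c_0=10^{-6}$.*

> **Algorithm 2: REPEAT for agent $i$.** *Input:* $k$ and $m$.
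> 1. Set $T=\lceil400\ln m\rceil$ and $q=\min\{k,T\}/(8T)$.
> 2. In each slot $s$:
>    - Draw $a_{i,s}$ from the learner, and flip a coin with heads probability $q$.
>    - On heads, transmit $a_{i,s}$ unless $k$ transmissions have already been made. Give the learner $u_{i,s}=0$.
>    - On tails, give the learner $u_{i,s}=v_{i,s}$, where $v_{i,s}(a)\triangleq f(a\mid\text{actions received in slot }s)$.
> 3. Draw $J_i$ uniformly from $[T]$ and select the final action $a_{i,J_i}$.

## IV. Suboptimality Guarantees

The proofs appear in Appendices A and B.

### A. A Posteriori Bound

For a run of ONCE, let

$$r_i\triangleq f\big(a_i\mid\{a_j:j\in\mathcal N_i,\ \sigma_j\le\sigma_i\}\big).$$

This gain accounts for the in-neighbors in agent $i$'s own slot, which it had not heard when it chose. Following [1], the Value of Coordination with these in-neighbors is $\mathsf{VoC}_i\triangleq f(a_i)-r_i$.

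**Proposition 1 (Performance of ONCE).** *On every directed network,*

$$\mathbb E[f(\mathcal A)]+\kappa_f\sum_i\mathbb E[r_i]\ \ge\ (1-\epsilon)\,\mathsf{OPT},\tag{4}$$

$$\mathbb E[f(\mathcal A)]\ \ge\ (1-\kappa_f)\Big((1-\epsilon)\,\mathsf{OPT}+\sum_i\mathbb E[\mathsf{VoC}_i]\Big).\tag{5}$$

### B. Bound for Two-Way Networks

We say that $\mathcal G$ *contains all interactions* if, for every $i$, $a\in\mathcal V_i$ and $\mathcal S\subseteq\mathcal V\setminus\mathcal V_i$, the gain $f(a\mid\mathcal S)$ is unchanged when the actions of agents outside $\mathcal N_i$ are removed from $\mathcal S$. This holds on the complete network. It also holds for coverage when agents with potentially overlapping footprints hear each other.

**Theorem 1 (One Transmission Suffices).** *If $\mathcal G$ is two-way, then ONCE guarantees*

$$\mathbb E[f(\mathcal A)]\ \ge\ \frac{1-\epsilon}{1+\kappa_f\gamma}\,\mathsf{OPT},\tag{6}$$

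*with $\gamma=\alpha^\star(\mathcal G)$. One may take $\gamma=\alpha(\mathcal G)$ if $f$ is a coverage function, and $\gamma=1$ if $\mathcal G$ contains all interactions.*

For coverage, further transmissions help little until their number approaches $m/\alpha(\mathcal G)$.

**Proposition 2 (Limit for Any Network).** *For every $\mathcal G$ and every algorithm with $k$ transmissions, there is a coverage function on which the ratio is at most $1/\alpha(\mathcal G)+(k+1)/m$.*

### C. Bound for Directed Networks

**Theorem 2 (Performance with $k$ Transmissions).** *There is an absolute constant $c>0$ such that, on every directed network, REPEAT guarantees*

$$\mathbb E[f(\mathcal A)]\ \ge\ \frac c\beta\,\min\Big\{1,\frac k{\ln m}\Big\}\,\mathsf{OPT}.\tag{7}$$

*With $\epsilon=1/2$, ONCE also satisfies (7) for $k=1$.*

## V. Decision Time Analysis

Let $\tau_f$ be the time for one evaluation and $\tau_c$ the time to transmit one action. As in [1], we assume that an agent's bandwidth lets it listen to all of $\mathcal N_i$ at once. A slot then takes at most $\tau_c+(m+1)\tau_f$ time, which gives the following.

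**Theorem 3 (Decision Time).** *ONCE ends in $O\big((\tau_c+m\tau_f)\,\epsilon^{-2}\log(m/\epsilon)\big)$ time, with one transmission and at most $m+1$ evaluations per agent. REPEAT ends in $O\big((\tau_c+m\tau_f)\log m\big)$ time.*

**Theorem 4 (Logarithmically Many Slots Are Necessary).** *Let $L=\lfloor\log_2m\rfloor$ and $\rho=(T+1)/L\le1$. Consider the complete network on $n=\lceil L/\rho\rceil$ agents. For every algorithm with $T$ slots and $k$ transmissions, there is a coverage function on which the ratio is at most*

$$\rho\Big[3+\log_2\Big(1+\frac{2(k+1)}{\rho^2}\Big)\Big].\tag{8}$$

For fixed $k$, this tends to zero with $\rho$. A constant ratio therefore requires $T=\Omega(\log m)$. The proof appears in Appendix C.

## VI. Necessity for Feedback over One-Way Links

A tournament has $\alpha(\mathcal G)=1$, so $\beta=1$ for coverage by Lemma 1. The a posteriori bound of [1, Theorem 2] then gives Anaconda, run on this network, the asymptotic ratio $1/(1+\kappa_f)\ge1/2$. Acyclic subgraphs do not explain this performance. Almost every tournament has only $O(\log n)$-size transitive subtournaments [16], and hence has $\bar\alpha^\star=\Omega(n/\log n)$.

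**Theorem 5 (Repeated Transmissions Are Necessary).** *Let $d=\lfloor\frac14\log_2m\rfloor$, $1\le k\le d$, and $n=\lfloor(m-1)d/(2k)\rfloor$. With probability tending to one as $m\to\infty$, a uniformly random tournament on $n$ agents has the following property. For every algorithm with $k$ transmissions and any number of slots, there is a coverage function on which the ratio is at most $32k/\log_2m$.*

The proof appears in Appendix D. Combining Theorems 1, 2 and 5 gives the separation.

**Corollary 1 (Value of Feedback).** *Consider coverage objectives with at most $m$ actions per agent, and networks of any size in which every two agents are linked.*

1. *If the links are two-way, one transmission per agent achieves the ratio $(1-\epsilon)/2$.*
2. *Over tournaments, the best ratio that can be guaranteed with $k$ transmissions per agent is $\Theta(\min\{1,k/\log m\})$.*

Theorem 5 depends on rule 3 of Problem 1. It does not apply if agents can evaluate relayed actions.

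## VII. Conclusion

Over two-way links, one transmission per agent recovers the topological guarantee of simultaneous learning up to a factor $1-\epsilon$, in a number of slots that is optimal in $m$. Over one-way links, the same guarantees can require feedback: for coverage on tournaments, a constant ratio takes $\Theta(\log m)$ transmissions per agent. A network that selects its own links thus has a reason to make them reciprocal.

**Future work.** We have not optimized the constants or tested the algorithms numerically. We also do not know the best constant ratio achievable with one transmission on the complete network.

## Appendix A: Suboptimality Guarantees of ONCE

**Proof of Lemma 1.** Taking a single agent in (2) gives $\beta\ge1$.

A clique of an acyclic subgraph can be ordered so that each member hears all earlier members. By submodularity and telescoping, its terms in the numerator of (2) sum to at most the denominator. Summing over an optimal fractional clique cover gives $\beta\le\bar\alpha^\star$.

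For coverage, a target contributes to agent $i$'s term only if $b_i$ covers it and no in-neighbor in $\mathcal R$ does. The agents to whose terms it contributes are pairwise unlinked, so $\beta\le\alpha(\mathcal G)$. ∎

**Proof of Lemma 2.** The case $w=0$ is trivial, and $p(u)$ is invariant under scaling, so assume $w=1$. Write

$$g_s=\langle p(u_{s-1}),u_s\rangle,\qquad M_s=\max_au_s(a),\qquad n_s(\lambda)=|\{a:u_s(a)\ge\lambda\}|.$$

For $0<\lambda\le M_{s-1}$, let $\pi_s(\lambda)=n_s(\lambda)/n_{s-1}(\lambda)$. This is the fraction of the actions at or above level $\lambda$ that remain so after slot $s$.

The threshold $\Lambda=U^\delta M_{s-1}$ satisfies $\Pr(\Lambda\le\lambda)=(\lambda/M_{s-1})^{1/\delta}$. Hence

$$g_s\ge(1-\delta)h_s+\frac{\delta M_s}m,\qquad h_s\triangleq\mathbb E[\Lambda\pi_s(\Lambda)]=\frac1\delta\int_0^{M_{s-1}}\Big(\frac\lambda{M_{s-1}}\Big)^{1/\delta}\pi_s(\lambda)\,d\lambda,\tag{9}$$

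where $h_s=0$ if $M_{s-1}=0$. Let $X=\ln(m/\delta)$, so that $X\ge1+\ln m$. We divide the slots into three classes.

*High slots: $M_{s-1}\ge m/\delta$.* Since $M_s$ is non-increasing, all but at most one of these slots have $M_s\ge m/\delta$. For them, (9) gives $g_s\ge1$.

*Low slots: not high, and $M_{s-1}\le e^3$.* Since $\mathbb E[\Lambda]=M_{s-1}/(1+\delta)\ge(1-\delta)M_s$, (9) gives

$$g_s\ge\min\{1,M_s\}-2\delta-\frac1\delta\int_0^{M_{s-1}}\big(1-\pi_s(\lambda)\big)\,d\lambda.$$

For fixed $\lambda$, the integers $n_s(\lambda)$ are non-increasing and at most $m$. Summing over the slots with $n_{s-1}(\lambda)\geq1$,

$$\sum_s\big(1-\pi_s(\lambda)\big)=\sum_s\frac{n_{s-1}(\lambda)-n_s(\lambda)}{n_{s-1}(\lambda)}\le\sum_{j=1}^m\frac1j\le X.$$

The integral terms of all low slots therefore total at most $e^3X/\delta\le21X/\delta$.

*Middle slots: $e^3<M_{s-1}<m/\delta$.* If $h_s\ge1$, then $g_s\ge1-\delta$. We bound the number of middle slots with $h_s<1$.

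Let $J=\ln M_{s-1}\in(3,X)$. Call $y\in(0,J]$ *depleted in slot $s$* if $\pi_s(e^y)<e^{-y/4}$. Each depletion divides $n_s(e^y)$ by more than $e^{y/4}$, and this count is at least one before the last depletion. Thus a fixed $y$ is depleted in at most $1+4\ln m/y$ slots.

Substituting $\lambda=e^y$ in (9) gives

$$h_s=\frac1\delta\int_{-\infty}^Je^{(y-J)/\delta}\,e^y\,\pi_s(e^y)\,dy.$$

Consider the window $W=[(1-\delta/4)J,\,J]$. It has length $\delta J/4$ and lies in $[15J/16,J]\subseteq[2,X]$. At each point of $W$ that is not depleted, the integrand is at least $e^{-J/4+45J/64}=e^{29J/64}$. If such points fill half of $W$, then $h_s\ge(J/8)e^{29J/64}>1$.

So if $h_s<1$, the depleted points of $W$ have length more than $\delta J/8$. The integral of $1/y$ over them then exceeds $\delta/8$. Summing over slots, the number of middle slots with $h_s<1$ is at most

$$\frac8\delta\int_2^X\Big(1+\frac{4\ln m}y\Big)\frac{dy}y\ \le\ \frac8\delta(\ln X+2\ln m)\ \le\ \frac{24X}\delta.$$

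Each exceptional high or middle slot loses at most 1. The total loss is at most $2\delta T+1+45X/\delta$, which proves (3). ∎

Number the agents arbitrarily and define their shares of the optimum,

$$w_i\triangleq f\big(o_i\mid\{o_j\}_{j<i}\big),\qquad\sum_iw_i=\mathsf{OPT}.$$

The next lemma is the usual comparison for valid utility games [17], with each term truncated at the agent's share.

**Lemma 4 (Truncated Comparison).** *For any joint action $\mathcal A=\{a_i\}_{i\in\mathcal N}$ and any sets $\mathcal S_i\subseteq\mathcal A\setminus\{a_i\}$,*

$$\mathsf{OPT}\le f(\mathcal A)+\sum_i\min\{w_i,f(o_i\mid\mathcal S_i)\}-(1-\kappa_f)\sum_if(a_i).$$

*Proof.* Let $\mathcal D=\{i:a_i\ne o_i\}$. Adding the actions of $\mathcal A$ to $\mathcal O$ one at a time gives

$$f(\mathcal A\cup\mathcal O)\ge\mathsf{OPT}+(1-\kappa_f)\sum_{i\in\mathcal D}f(a_i).$$

Adding those of $\mathcal O$ to $\mathcal A$ gives, by submodularity,

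$$f(\mathcal A\cup\mathcal O)=f(\mathcal A)+\sum_{i\in\mathcal D}f\big(o_i\mid\mathcal A\cup\{o_j\}_{j<i}\big)\le f(\mathcal A)+\sum_{i\in\mathcal D}\min\{w_i,f(o_i\mid\mathcal S_i)\}.$$

For $i\notin\mathcal D$, both $w_i$ and $f(o_i\mid\mathcal S_i)$ are at least $(1-\kappa_f)f(a_i)$. Including these agents therefore adds only nonnegative terms to the claimed bound. ∎

**Proof of Proposition 1.** Let $\mathcal S_i=\{a_j:j\in\mathcal N_i,\ \sigma_j\le\sigma_i\}$. Fix an agent $i$ and all the randomness of the other agents.

Consider the auxiliary run in which $i$ never transmits. Let $u_s(a)$ be the marginal gain of $a\in\mathcal V_i$ given the actions that $\mathcal N_i$ transmits in slots $1,\dots,s$ of that run. By submodularity, $u_0\ge\dots\ge u_T\ge0$.

If $\sigma_i=s$ in the actual run, agent $i$ influences no transmission in slots $1,\dots,s$. The other agents' transmissions in those slots thus agree with the auxiliary run. Consequently,

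$$a_i\sim p(u_{s-1}),\qquad r_i=u_s(a_i),\qquad f(o_i\mid\mathcal S_i)=u_s(o_i).$$

The sequence $(u_s)$ does not depend on $\sigma_i$. Apply Lemma 2 with $w=w_i$ and divide by $T$. The parameters of ONCE give $2\delta+50\ln(m/\delta)/(\delta T)\le\epsilon$, so

$$\mathbb E[r_i]\ge\mathbb E\big[\min\{w_i,f(o_i\mid\mathcal S_i)\}\big]-\epsilon w_i.$$

Summing over $i$ and applying Lemma 4,

$$(1-\epsilon)\,\mathsf{OPT}\le\mathbb E\Big[f(\mathcal A)+\sum_ir_i-(1-\kappa_f)\sum_if(a_i)\Big].\tag{10}$$

Since $r_i\le f(a_i)$, this implies (4). For (5), substitute $r_i=f(a_i)-\mathsf{VoC}_i$ in (10), multiply by $1-\kappa_f$, and use $(1-\kappa_f)\sum_if(a_i)\le f(\mathcal A)$. ∎

**Proof of Theorem 1.** By (4), it suffices to show that $\sum_ir_i\le\gamma f(\mathcal A)$ in every run. Order the agents by slot, breaking ties arbitrarily. Because links are two-way, $\mathcal S_i$ contains the action of every earlier agent linked to $i$.

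For a clique $\mathcal C$, submodularity and telescoping give $\sum_{i\in\mathcal C}r_i\le f(\mathcal A)$. Summing over an optimal fractional clique cover gives $\gamma=\alpha^\star(\mathcal G)$.

For coverage, a target cannot contribute to the gains $r_i$ of two linked agents, because the later one conditions on the earlier one's action. This gives $\gamma=\alpha(\mathcal G)$.

If $\mathcal G$ contains all interactions, $r_i$ is at most the gain of $a_i$ given all earlier actions. These gains sum to $f(\mathcal A)$, so $\gamma=1$. ∎

**Proof of Proposition 2.** Take $\alpha=\alpha(\mathcal G)$ pairwise unlinked agents, and let all other agents' actions cover nothing. Each chosen agent has one action, in a uniformly random position, that covers a private unit target. Its other $m-1$ actions cover one common unit target. Then $\mathsf{OPT}=\alpha$.

An untransmitted action of a chosen agent can be evaluated only together with actions that cover nothing, and the result is always 1. Even if every transmitted action's target is revealed, the scheduler has only $k+1$ guesses for each private action. The expected value is at most $1+\alpha(k+1)/m$, and some fixed instance is at least as bad. ∎

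## Appendix B: Suboptimality Guarantees over Directed Networks

**Proof of Lemma 3.** The learner is invariant under scaling, so assume $\theta=1$. Let $d_s(\lambda)$ be the probability that $u_s(a)\ge\lambda$ when $a$ is drawn with weights $2^{|\{r<s\,:\,u_r(a)\ge\lambda\}|}$.

In slot $s$, the total weight is multiplied by $1+d_s(\lambda)\le e^{d_s(\lambda)}$. For $\lambda\le1$, it starts at most $m$ and ends at least $2^{T/8}$. Setting $\bar d_s=2\int_{1/2}^1d_s(\lambda)\,d\lambda\in[0,1]$, we obtain

$$\sum_s\bar d_s\ge T/12-\ln m.\tag{11}$$

Suppose that $G_T<c_0T$. Whenever $G_{s-1}>0$, the threshold $\Lambda$ has density $\frac12(G_{s-1}/T)^{1/2}\lambda^{-3/2}$ on $[1/2,1]$. Therefore

$$G_s-G_{s-1}\ge\frac12\int_{1/2}^1\lambda\,d_s(\lambda)\cdot\frac12\Big(\frac{G_{s-1}}T\Big)^{1/2}\lambda^{-3/2}\,d\lambda\ge\frac18\Big(\frac{G_{s-1}}T\Big)^{1/2}\bar d_s.$$

If also $G_s\le4G_{s-1}$, this yields $\bar d_s\le24\sqrt T\,(\sqrt{G_s}-\sqrt{G_{s-1}})$. Such slots contribute at most $24\sqrt{c_0}\,T=0.024\,T$ to the sum in (11).

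In the first slot with $\bar d_s>0$, some action has reward at least $1/2$, so uniform sampling makes $G_s\ge1/(4m)$. After that slot, $G_s>4G_{s-1}$ can occur at most $\log_4(4mT)$ times. Hence

$$T/12-\ln m\le0.024\,T+1+\log_4(4mT).$$

Since $\ln m\le T/400$, this implies $0.05\,T\le2+\log_4T$. That is false, because $T\ge400\ln2>277$. ∎

**Proof of Theorem 2.** Let $\mathcal A_s=\{a_{i,s}\}_{i\in\mathcal N}$ and $F=\frac1T\sum_s\mathbb E[f(\mathcal A_s)]$. Define $v_{i,s}$ in every slot, including those in which the coin shows heads. Let $x_{i,s}$ be the distribution of agent $i$'s learner and $G_i$ its total reward.

Let $H_i$ be the agent's number of heads, and let $Z_i=\mathbf 1(H_i<k)$. Since $\mathbb E[H_i]=qT\le\min\{k,T\}/8$, we have $\mathbb E[1-Z_i]\le1/8$.

*Step 1: The rewards are bounded by the objective.* Let $\mathcal R_s$ be the set of transmitters in slot $s$. Let $z_{i,s}$ indicate that $i$ made fewer than $k$ transmissions before slot $s$, so that $z_{i,s}\ge Z_i$. Given the past, agent $i$'s coin, its action $a_{i,s}$, and the vector $v_{i,s}$ are independent. Thus

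$$\mathbb E\big[\mathbf 1(i\in\mathcal R_s)\,v_{i,s}(a_{i,s})\big]=q\,\mathbb E\big[z_{i,s}\langle x_{i,s},v_{i,s}\rangle\big]\ge q\,\mathbb E\big[Z_i\langle x_{i,s},u_{i,s}\rangle\big].$$

By (2) and monotonicity, $\sum_{i\in\mathcal R_s}v_{i,s}(a_{i,s})\le\beta f(\mathcal A_s)$. Summing over agents and slots,

$$\sum_i\mathbb E[Z_iG_i]\le\beta TF/q.\tag{12}$$

*Step 2: The optimum is bounded by the rewards.* For $w_i>0$, let $Q_i$ count the slots with $u_{i,s}(o_i)\ge w_i/8$, and let $I_i=\mathbf 1(Q_i\ge T/8)$. Then

$$\frac1T\sum_s\min\{w_i,v_{i,s}(o_i)\}\le w_i\Big(\frac18+\frac{H_i}T+\frac{Q_i}T\Big),\qquad\frac{Q_i}T\le\frac18+(1-Z_i)+Z_iI_i.$$

Lemma 3 gives $w_iI_i\le8G_i/(c_0T)$. Taking expectations,

$$\frac1T\sum_s\mathbb E\big[\min\{w_i,v_{i,s}(o_i)\}\big]\le\frac{w_i}2+\frac{8\,\mathbb E[Z_iG_i]}{c_0T}.$$

This also holds when $w_i=0$. Apply Lemma 4 in each slot, dropping its last term, and use (12):

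$$\mathsf{OPT}\le F+\frac{\mathsf{OPT}}2+\frac{8\beta F}{c_0q}.\tag{13}$$

*Step 3: The final actions retain half of $F$.* Condition on all the $a_{i,s}$. For each $s$, monotonicity and submodularity give

$$f(\mathcal A_s)\le f(\mathcal A)+\sum_if\big(a_{i,s}\mid\{a_j\}_{j<i}\big).$$

The final actions $a_i$ are independent, each drawn uniformly from the agent's $T$ choices. Averaging over $s$ therefore turns the sum into $\mathbb E[f(\mathcal A)]$, so $F\le2\,\mathbb E[f(\mathcal A)]$. Together with (13) and $\beta\ge1$, this proves (7).

For ONCE, apply (2) separately to the agents of each slot. This gives $\sum_ir_i\le T\beta f(\mathcal A)$, and (4) yields the ratio $(1-\epsilon)/(1+\kappa_fT\beta)$. For $\epsilon=1/2$, we have $T=O(\log m)$. ∎

## Appendix C: Lower Bound on the Decision Time

**Proof of Theorem 4.** Each action covers one unit target. For $\ell\in[L]$, every agent has $2^{L-\ell}$ actions in *layer* $\ell$, all covering the common target $e_\ell$. It also has one action in layer $L+1$, covering a private target. Each agent's $2^L$ actions are permuted uniformly and independently, and $\mathsf{OPT}=n$.

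Treat the final actions as transmissions in an extra slot $T+1$. Let $J_s$ be the highest layer transmitted through slot $s$, with $J_0=0$. After slot $s$, reveal to the scheduler every agent's actions in layers $1,\dots,J_s$.

This information determines all permitted evaluations, because an unrevealed action covers a different target from every received action. Given this information, the unrevealed actions remain uniformly permuted.

Suppose that $J_{s-1}\le L$. Each agent then has $2^{L-J_{s-1}}$ unrevealed actions. Any one of them lies above layer $J_{s-1}+j$ with probability at most $2^{-j}$. If the scheduler makes $t_s$ transmissions in slot $s$, then

$$\mathbb E[J_s-J_{s-1}\mid\text{past}]\le\sum_{j\ge0}\min\{1,t_s2^{-j}\}\le2+\log_2(1+t_s).$$

The same bound is trivial if $J_{s-1}=L+1$. Since $\sum_st_s\le(k+1)n$, concavity gives

$$\mathbb E[J_{T+1}]\le(T+1)\Big[2+\log_2\Big(1+\frac{(k+1)n}{T+1}\Big)\Big].$$

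Unless $J_{T+1}=L+1$, no final action is private and $f(\mathcal A)\le L$. By Markov's inequality, the expected ratio is at most $L/n+\mathbb E[J_{T+1}]/L$. Using $L/n\le\rho$ and $n/(T+1)\le2/\rho^2$ gives (8). Some fixed choice of permutations is at least as bad. ∎

## Appendix D: Lower Bound on the Number of Transmissions

Let $K=\lfloor(m-1)/(4dk)\rfloor$ and $\mu=K2^{-d}$. For large $m$ and all $k\le d$, we have $\mu\ge m^{3/4}/(\log_2m)^2$. We say that an agent *misses* a set if the set contains none of its in-neighbors. The next lemma is in the spirit of Erdős's argument that small sets do not dominate a random tournament [18].

**Lemma 5 (Random Tournaments Miss Many Small Sets).** *With probability $1-o(1)$, the following holds. For any $K$ pairwise disjoint sets of at most $d$ agents each, possibly empty, and any $K$ agents outside their union, one of these agents misses at least $\mu/2$ of the sets.*

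*Proof.* Fix the sets and the agents. Each agent misses each set with probability at least $2^{-d}$. These events concern disjoint sets of links, so they are independent. By the Chernoff bound, the probability that all $K$ agents miss fewer than $\mu/2$ sets is at most $e^{-K\mu/8}$.

There are at most $(n+1)^{(d+1)K}$ choices of sets and agents. Since $(d+1)\ln(n+1)=o(\mu)$, a union bound completes the proof. ∎

**Proof of Theorem 5.** Fix a tournament that satisfies Lemma 5. There are $m-1$ common unit targets and one private unit target per agent. Agent $i$'s $m$ actions are matched to the common targets and its private target by an independent uniform bijection. Then $\mathsf{OPT}=n$.

*Step 1: What the scheduler learns.* When an agent transmits an action, reveal that action's target. If the target is common, also reveal which action covers it for each out-neighbor. Reveal the targets of the final actions as well.

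This information determines all permitted evaluations. Each revelation queries one value of a bijection or of its inverse. Given the history, every agent's unrevealed actions therefore remain uniformly matched to its unrevealed targets.

An agent's private action can be revealed only when the agent itself transmits it or selects it as final. It has at most $k+1$ such attempts. Hence the probability that it reveals its private action at a time when at least $\sqrt m$ of its actions are unrevealed is at most $(k+1)/\sqrt m$.

*Step 2: Few agents hear about almost all common targets.* Fix any complete execution. For each common target $e$, let $\mathcal S_e$ be the set of agents that transmitted an action covering $e$. Each agent belongs to at most $k$ of these sets. Call an agent *informed* if it misses $\mathcal S_e$ for fewer than $\mu/2$ targets $e$.

We claim that fewer than $K$ agents are informed. Otherwise, take a set $\mathcal B$ of $K$ informed agents. Among the $m-1$ sets $\mathcal S_e$:

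- at most $kn/d\le(m-1)/2$ have more than $d$ members;
- at most $Kk\le(m-1)/4$ meet $\mathcal B$.

At least $(m-1)/4\ge Kdk$ sets remain. Select among them greedily, each time discarding the selected set and all sets that meet it. Each selection discards at most $dk$ sets. We obtain $K$ pairwise disjoint sets of size at most $d$ that avoid $\mathcal B$. By Lemma 5, some agent of $\mathcal B$ misses at least $\mu/2$ of them, a contradiction.

*Step 3: The value.* An agent that is not informed never hears about at least $\mu/2$ common targets. Its own transmissions reveal at most $k$ of them. So at every attempt, it has at least $\mu/2-k\ge\sqrt m$ unrevealed actions, for large $m$.

Thus an agent whose final action is private is either informed or subject to the event bounded in Step 1. The common targets contribute at most $m-1$, so

$$\mathbb E[f(\mathcal A)]\le(m-1)+K+\frac{n(k+1)}{\sqrt m}.$$

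For large $m$, we have $n\ge md/(3k)$ and $d\ge\frac15\log_2m$. The ratio is then at most

$$\frac{2m}n+\frac{2k}{\sqrt m}\le\frac{32k}{\log_2m}.$$

This bounds the average over the bijections, so it holds for some fixed instance. ∎
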